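# Codes Can Reduce Tail Delay in Data Centers to an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the tail of the retrieval delay can be in a large storage system with constant redundancy. The system holds $C$ contents, each with a fixed number of packets. Requests are Poisson, read times are i.i.d. and not known in advance, and requests do not share reads. With exponential read times, replication and separate MDS coding of each content need time $\Omega(\log(1/\delta))$ to serve all but a fraction $\delta$ of the requests. We show that coding across contents, with a non-preemptive scheduler called Escalating Probes (EP), needs only $O(\log^*(1/\delta))$, for large $C$ and all $\delta\ge\exp(-C^{1/30})$. This holds for every read-time distribution with finite mean. It takes an arbitrarily small fraction of storage beyond a replicated system whose utilization is bounded away from one.

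No code or scheduler improves this order if the request rates are bounded above and below and the read-time tail is no lighter than doubly exponential. With exponential reads, preemption, redundancy $r>1$, and request rates that a single copy can carry, the optimum is $(\ln\frac r{r-1}+o(1))\log^*(1/\delta)$. Finally, if read times have a finite moment of some order above one, every moment of the delay under non-preemptive EP stays bounded as $C\to\infty$.

## I. Introduction

A data center job often reads thousands of objects and then waits for the slowest of them. Its latency is therefore set by the far tail of the retrieval delay [8]. Storage redundancy is the usual protection, since it gives each request more than one way to finish.

Huang, Pawar, Zhang and Ramchandran [1] asked what fundamental role redundancy plays in latency. For one content of two packets, they showed that a Maximum Distance Separable (MDS) code can lower the average packet delay of replication by up to $17\%$. They left multiple contents for future work. Multiple contents also allow something new, because a storage unit (SU) can hold a combination of *different* contents. In this paper we ask *what the best delay tail is, over all codes and all schedulers*.

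As an example, let three SUs hold the contents $A$, $B$ and $A+B$. A request for $A$ normally reads the first SU. If that read is late, the request can try the other two. This second attempt is more expensive, but few requests need it. In a large system the same idea can be repeated. When only a fraction $u$ of the requests is late, each of them can afford about $1/u$ reads. A suitable code turns these reads into a failure probability that is exponentially small in a power of $1/u$. Each round then adds one level to a tower of exponentials.

The difficulty is that all rounds run at the same time on the same queues. Late requests come in bursts, a stalled SU stays stalled across rounds, and repair reads delay other requests, which then ask for repairs of their own. Moreover, a code is needed at every scale, while the total storage must stay bounded.

We handle this with a product code whose rate losses are summable, and a scheduler, **Escalating Probes (EP)**, that limits the repair load of every SU deterministically. Its behavior can then be bounded by variables that are independent across disjoint groups of SUs. We obtain an $O(\log^*(1/\delta))$ bound on the delay quantile (Theorem 1) and a converse for all codes and schedulers (Theorem 2). The two bounds have the same leading constant when preemption is allowed and one copy can carry each content (Corollary 1). For sufficiently heavy-tailed reads, EP also has a bounded average delay where both systems of [1] have an infinite one (Theorem 3).

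*Related Work:* The model of [1] was extended to general MDS codes in [2], and a fork-join version was studied in [3]. Delay tails are analyzed in [4], [5] and, for heavy-tailed service, in [6]. The authors of [7] study download time with a code across contents. These works analyze particular codes of fixed length, whose delay tail is at best a fixed power of the read-time tail (Section III-A). To our knowledge, neither a $\log^*$ delay bound for coded storage nor a matching converse was known.

Several of our ingredients are borrowed. Sending extra reads only for late requests is known as hedging [8]. Our component code is a batch code [9] of the girth-eight type introduced in [10], and we use the greedy choice of repair sets from that paper. Infinite products of codes with positive rate go back to Elias [11]. Giving the survivors of each round exponentially more resources is the idea behind $\log^*$ bounds in parallel load balancing. Lenzen and Wattenhofer [12] prove such upper and lower bounds for a model without codes, queues or random service times. The counting step in our converse resembles an argument of Katz and Trevisan [13].

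Section II gives the model, and Section III describes the schemes. Section IV states the results, and Section V concludes. The three theorems are proved in the appendices.

## II. System Model

The system stores $C$ contents of $k$ packets each, where $k$ is fixed. Packets are symbols of a finite field, which may be chosen as large as needed. There are $n\le rkC$ SUs, and $r$ is the *redundancy factor*. Each SU holds one packet, which may be any function of all the contents. A set of SUs *recovers* a content if the packets it holds determine that content.

Requests for content $c$ form a Poisson process of rate $\lambda_c$, independently over $c$. Write $\Lambda=\sum_c\lambda_c$. An SU serves one read at a time. Read times are i.i.d. with distribution $F$, mean $1$, $F(0)=0$ and tail $\bar F=1-F$. As in [1], every read belongs to one request that has already arrived, and only that request uses the result. A request departs once the SUs that have completed reads for it recover its content. Communication and decoding take no time.

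A central scheduler, possibly randomized, assigns the reads. It learns the length of a read only when the read completes. A *non-preemptive* scheduler lets every started read finish. A *preemptive* scheduler may suspend a read at no cost, and later resume or abandon it. A request may start a second read at an SU only after its first read there has completed. For exponential reads this last rule is no restriction.

The system starts empty. We define the tail of the request delay $T$ by
$$\Pr(T>x)=\limsup_{\tau\to\infty}\frac{\mathbb E\,\#\{\text{requests arriving in }[0,\tau]\text{ with delay}>x\}}{\Lambda\tau},$$
and compute moments of $T$ from this tail. By the Mecke formula for Poisson processes, the ratio is the probability that a *tagged* request has delay above $x$. The tagged request is added at a uniform time in $[0,\tau]$ and asks for $c$ with probability $\lambda_c/\Lambda$. Our main metric is the quantile
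$$D(\delta)=\inf\{x\ge0:\Pr(T>x)\le\delta\},\qquad 0<\delta<1.$$
Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=e^{\operatorname{tow}(j)}$. The iterated logarithm is $\log^*y=\min\{j\ge0:\operatorname{tow}(j)\ge y\}$.

## III. Storage and Scheduling Schemes

### A. Uncoded and MDS-coded systems

Suppose that at most $\Delta$ stored packets depend on any one content. A request must complete a read at one of these $\Delta$ SUs, so every scheduler has
$$\Pr(T>x)\ge\bar F(x)^{\Delta}.\tag{1}$$
For exponential reads this gives $D(\delta)\ge\ln(1/\delta)/\Delta$. The bound covers $r$-fold replication and separate $(rk,k)$ MDS codes, with $\Delta=rk$. It also covers disjoint stripes of any fixed length across contents.

One systematic MDS code over all $kC$ packets does not help either. A request must then read the SU that holds its first packet, or complete at least $kC$ reads. Exponential reads complete at total rate at most $n$, so $\Pr(T>x)\ge e^{-x}-r/\Lambda$. When $\Lambda$ is proportional to $C$, we get $D(1/C)\ge\ln C-O(1)$.

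With heavy tails, even the average can be infinite. Let $\bar F(x)$ be of order $x^{-\alpha}$ with $\alpha>1$, and run either system of [1] for each content. Consider the earlier requests for the same content whose first read, even if started on arrival, would still be running $x$ time units after the tagged arrival. In the long run their number is Poisson with mean $\lambda_c\int_x^\infty\bar F$. First reads start in order of arrival, so $rk$ such requests force a delay above $x$. Hence
$$\Pr(T>x)=\Omega\big(x^{-rk(\alpha-1)}\big),\qquad\text{and}\quad \mathbb E\,T=\infty\ \text{ if }\ \alpha\le1+\tfrac1{rk}.\tag{2}$$

### B. Coded system: Escalating Probes (EP)

We start from a replicated layout that can carry the load. Content $c$ has $r_c\ge1$ replicas, where
$$\lambda_c\le\rho\,r_c,\qquad \sum_c r_c\le r_0C,\qquad \rho<1,\quad r_0<r.\tag{3}$$
Popularity may be arbitrarily skewed, and $r-r_0$ may be arbitrarily small.

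Time is divided into frames $[ts,(t+1)s)$, $t=0,1,\dots$. The scheme has a frame length $s$ and integer parameters $h,n_0,k_0,L$, with $L$ even. They are chosen in Appendix A and do not depend on $C$.

*The component code.* For $m\ge2$, take a prime $q\in[2m^4,4m^4]$. The code $\mathcal D(m)$ consists of the words indexed by $\mathbb F_q^3$ that sum to zero along every line with direction $(1,x,x^2)$, $x\in\{1,\dots,2m^3\}$. There are $2m^3q^2\le q^3/m$ such lines, so the rate is at least $1-1/m$. Removing a point $P$ from such a line through $P$ leaves a *repair set* for $P$. The symbols on a repair set determine the symbol at $P$.

**Lemma 1.** *Suppose that at most $m$ points, not necessarily distinct, are presented in each frame. Each can be assigned $m$ repair sets online, so that all sets assigned in any $m$ consecutive frames are pairwise disjoint.* ◊

*Proof.* Choose the sets one at a time. A new set for $P$ must avoid fewer than $m^3$ earlier sets. Consider the line of one earlier set. If it contains $P$, it excludes only its own direction. Otherwise it spans a plane with $P$, and excludes only directions in that plane. There are at most two of these, because any three vectors $(1,x,x^2)$ are linearly independent. So fewer than $2m^3$ directions are excluded in all. ∎

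*The storage scheme.* Put $M=\lfloor C^{1/25}\rfloor$ and
$$m_j=\min\{\lceil h\,4^j\operatorname{tow}(j)\rceil,\ M\},\qquad j=1,\dots,J,$$
where $J$ is the first index with $m_J=M$. We take $C$ large enough that $J\ge2$. Then $W:=m_1$ does not depend on $C$. Let $b_j\le64m_j^{12}$ be the length of $\mathcal D(m_j)$.

An *array* is a group of $N=n_0b_1\cdots b_J$ SUs that stores a word of the tensor product
$$\mathrm{MDS}(n_0,k_0)\otimes\mathcal D(m_1)\otimes\cdots\otimes\mathcal D(m_J).$$
A level-$0$ *block*, or *stripe*, is a group of $n_0$ SUs that holds one MDS word. A level-$j$ block consists of $b_j$ blocks of level $j-1$, its *children*. The packets at any fixed position within these children form a word of $\mathcal D(m_j)$. The array is the level-$J$ block.

For each $i\le k$ we use a separate collection of arrays. The replicas of the $i$th packets of all contents are placed on information sets of these arrays, and the last array is padded with zeros.

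*The scheduler.* A *probe* asks a block for one of its packets, on behalf of one packet request.

> **Algorithm 1: Escalating Probes (EP)**
>
> 1. Split each arriving request into $k$ packet requests. Each chooses a uniformly random replica as its *home* SU and places a *direct read* in the first-come-first-served (FCFS) queue there.
> 2. Suppose a packet request arrived in frame $t$ and is unfinished at the start of frame $t+L+j$, with $1\le j\le J$. It then probes the level-$j$ block that contains its home.
> 3. At the start of each frame, process the levels $j=J,\dots,1$ in this order. A level-$j$ block with more than $m_j$ probes discards them all. Otherwise, for each probe, it assigns $m_j$ repair sets to the child holding the target packet, using Lemma 1. It then probes the same position in every child of these sets.
> 4. A probed stripe issues one *probe read* at each of its SUs. In *preemptive EP*, this read starts at once and is abandoned if it is unfinished at the end of the frame. In *non-preemptive EP*, it joins the FCFS queue.
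> 5. In non-preemptive EP only, packet requests still unfinished after their level-$J$ frame join a first-in-first-out list for their array, and leave it when they finish. In each frame, the head of the list probes the array.

A probe is *answered* if the reads it generates determine its target by the end of the frame. A probe comes *from above* if it comes from the parent block or from the list. By Lemma 1, a block receives at most one probe from above per frame, and
$$\text{each SU receives at most one probe read in any }W\text{ consecutive frames.}\tag{4}$$
Property (4) holds on every sample path, and it keeps repairs from overloading the queues. In preemptive EP, no packet request visits an SU twice, since its level-$j$ probe avoids the child containing all its earlier reads.

## IV. Analyzing the EP Algorithm

### A. The system evolution

We bound the system by variables that do not depend on the actions of the scheduler. Fix one array.

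Let $A_v(t)$ be the number of direct reads that reach SU $v$ in frame $t$, and let $R_v(t)$ be their total length. Group the frames into *windows* of $W$ frames. By (4), we may draw in advance one read time $\sigma_{v,\omega}$ for a possible probe read at $v$ in window $\omega$. These inputs are independent across the SUs of the array, and each SU has direct load at most $\rho$. All variables are zero at negative times.

The SUs are work conserving. So the unfinished work at $v$ at time $ts$, including any probe read issued at that time, is at most
$$V_v(t)=\max_{0\le u\le t}\Big[\sum_{i=u-1}^{t-1}R_v(i)+\sum_{\omega=\lfloor u/W\rfloor}^{\lfloor t/W\rfloor}\sigma_{v,\omega}-(t-u)s\Big].\tag{5}$$
Call $v$ *prompt* in frame $t$ if $\sigma_{v,\lfloor t/W\rfloor}\le s$ (preemptive EP), or if $V_v(t)\le s$ (non-preemptive EP). A prompt SU finishes a probe read within the frame.

The *overflow* of a stripe $B$ is
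$$G_B(t)=\mathbf 1\{\text{fewer than }k_0\text{ SUs of }B\text{ are prompt in frame }t\}+\sum_{v\in B}A_v(t-L)\,\mathbf 1\{V_v(t-L+1)>Ls/2\}.\tag{6}$$
We also allow a stripe to be *marked*. In that case (6) is replaced by the larger value $2+\sum_{v\in B}A_v(t-L)$. A tagged request is not counted in $A_v$ or $R_v$. Instead, its home stripe is always marked.

For a block $B$ of level $j\ge1$, define
$$S_B(t)=\sum_{B'\text{ child of }B}\big(G_{B'}(t-1)+G_{B'}(t)\big),\qquad G_B(t)=S_B(t)\,\mathbf 1\{S_B(t)\ge m_j\}.\tag{7}$$
The overflow processes of disjoint blocks are independent.

**Lemma 2.** *For every level-$j$ block $B$ and every frame $t$:*

*(i) If $G_B(t)=0$, a probe that $B$ receives from above in frame $t$ is answered.*

*(ii) Of the packet requests with home in $B$ that arrived in frame $t-L-j$, at most $G_B(t)$ are unfinished at the end of frame $t$.* ◊

*Proof.* Both claims are immediate for a marked stripe. For an unmarked stripe, (i) is the MDS property. For (ii), note that by (4) preempting probe reads occupy at most $L/2$ of any $L$ consecutive frames. So if $V_v(t-L+1)\le Ls/2$, all direct reads that reached $v$ in frame $t-L$ finish by the end of frame $t$.

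Now let $j\ge1$. By (ii) for the children in frame $t-1$, at most $S_B(t)$ packet requests probe $B$ through Step 2 in frame $t$. If $S_B(t)\ge m_j$, there is nothing more to prove. Otherwise $B$ holds at most $m_j$ probes, counting one from above, and it discards none. Also, fewer than $m_j$ children have $G_{B'}(t)>0$. Each probe has $m_j$ disjoint repair sets, so one of them contains no such child. By (i) for the children, every probe is answered. ∎

### B. Performance of EP: Tail delay

**Theorem 1.** *Assume (3), and let $F$ be any read-time distribution as in Section II.*

*(a) For every $s$ with $F(s)>r_0/r$, there are constants $a$ and $C_0$ with the following property. For all $C\ge C_0$, preemptive EP uses at most $rkC$ SUs and satisfies*
$$D(\delta)\le s\log^*(1/\delta)+a\qquad\text{for all }\delta\ge\exp(-C^{1/30}).$$

*(b) The same holds for non-preemptive EP, for some finite $s$.*

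*The constants depend only on $F,k,r,r_0,\rho$ and, in (a), on $s$.* ◊

*Proof.* See Appendix A. ∎

For example, with exponential reads, all but a fraction $1/C$ of the requests finish in time $O(\log^*C)$. The systems of Section III-A need $\Omega(\log C)$ when $\Lambda$ is proportional to $C$. If $r\ge2$ is an integer and $\lambda_c\le\rho(r-1)$ for all $c$, then EP achieves this with no more storage than $r$-fold replication.

### C. Optimality of EP

The next theorem covers every code, including nonlinear ones, and every scheduler.

**Theorem 2.** *Suppose that $0<\lambda_{\min}\le\lambda_c\le\lambda_{\max}$ for all $c$, and that $\bar F(x)\ge\exp(-e^x)$ for all large $x$. Let $s>0$ satisfy $F(s)<1/r$. There is a constant $a$, depending only on $F,s,k,r,\lambda_{\min},\lambda_{\max}$, such that for every $C$, every code with at most $rkC$ SUs and every scheduler, preemptive or not,*
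$$D(\delta)\ge s\log^*(1/\delta)-a\qquad\text{for all }\delta\in(0,1).\quad◊$$

*Proof.* See Appendix B. ∎

Such an $s$ always exists, because $F(0)=0$. The tail condition holds for exponential, shifted exponential, Weibull, lognormal and Pareto reads. Under the assumptions of both theorems, the optimal quantile is therefore of order $\log^*(1/\delta)$ as $\delta\to0$, with or without preemption. For $r_0=1$, the conditions on $s$ in Theorems 1(a) and 2 meet.

**Corollary 1.** *Let reads be exponential, let $r>1$, and let $0<\lambda_{\min}\le\lambda_c\le\rho<1$. Let $D^*(\delta)$ be the infimum of $D(\delta)$ over all codes with redundancy $r$ and all preemptive schedulers. Then, uniformly over $C\ge(\ln(1/\delta))^{30}$,*
$$\lim_{\delta\to0}\frac{D^*(\delta)}{\log^*(1/\delta)}=\ln\frac r{r-1}.\quad◊$$

*Proof.* Take $r_c=1$ in Theorem 1(a). Let $s$ approach the solution of $1-e^{-s}=1/r$ from above in that theorem, and from below in Theorem 2. ∎

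The constant is the time in which a fraction $1/r$ of a large group of simultaneous reads completes. Each interval of this length buys one more level in the tower of reliability.

### D. Average request delay

The list in Step 5 controls the tail beyond the range of Theorem 1.

**Theorem 3.** *Assume (3), and suppose that $\int x^{1+\gamma}\,dF(x)<\infty$ for some $\gamma>0$. Then non-preemptive EP, with the parameters of Theorem 1(b), satisfies*
$$\limsup_{C\to\infty}\mathbb E\,T^\beta<\infty\qquad\text{for every }\beta\ge1.\quad◊$$

*Proof.* See Appendix C. ∎

This applies even when a single read has infinite variance and cannot be interrupted. In particular, for Pareto reads with $1<\alpha\le1+1/(rk)$, it replaces the infinite average delay in (2) by a bounded one.

## V. Conclusion

In a large system with independent read times and unshared reads, constant redundancy is enough to bring the delay quantile down to order $\log^*(1/\delta)$. Under the mild conditions of Theorem 2, nothing does better. By (1), this gain requires codes that couple many contents, so updates are necessarily expensive.

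The results describe fundamental limits. Our constants and block lengths are far too large for practice, and we do not claim that EP lowers the average delay for exponential reads. The exact leading constant remains open without preemption, and when contents need several replicas.

## Appendix A – Proof of Theorem 1

We first fix the parameters, then bound the exponential moments of the overflows, and finally follow a tagged request. Estimates are uniform in the SU and the frame, because the inputs of each SU are stochastically dominated by those with load $\rho$.

*Choice of $s$.* We need each SU to be prompt with probability at least some $p'>r_0/r$. In (a), take $p'=F(s)$.

In (b), fix $p'\in(r_0/r,1)$. By (5), $V_v(t)\le s$ holds if the following two conditions hold for every $y\ge1$:

- the direct work of the last $y$ frames is at most $(1+\rho)ys/2$;
- the last $y$ variables $\sigma_{v,\omega}$ sum to at most $(1-\rho)ys/2$.

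By the strong law of large numbers, both conditions hold with probability tending to one as $s\to\infty$, uniformly in $W$. Choose $s$ so that this probability is at least $p'$.

*Choice of $h$.* Fix $p\in(r_0/r,p')$. Take $h$ so large that
$$p(1-1/h)>r_0/r,\qquad 1+\rho Ws<Ws,\qquad 192(2h)^{12}y^{36}\le y^{h/2}\ \text{ for all }y\ge e.\tag{8}$$
Since $\operatorname{tow}(j)\ge2^j$, we have $m_j\le2h\operatorname{tow}(j)^3$. The last condition in (8) therefore gives
$$3b_j\le\operatorname{tow}(j)^{h/2},\qquad 1\le j\le J.\tag{9}$$

*Choice of $n_0$ and $L$.* Write (6) as $\chi+H$, where $\chi$ is the first term. Put $k_0=\lceil pn_0\rceil$. The SUs of a stripe are prompt independently, so we can choose $n_0$ with $\mathbb E e^\chi\le1+1/b_1$.

By (8), the bracket in (5), read backwards in time, has negative drift $\rho s+1/W-s$ per frame. The strong law shows that all $V_v(t)$ are stochastically bounded by one finite random variable. The Cauchy–Schwarz inequality gives
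$$\mathbb E e^H\le1+\Big(\mathbb E\,e^{2\sum_{v\in B}A_v(t-L)}\Big)^{1/2}\Big(\sum_{v\in B}\Pr\big(V_v(t-L+1)>Ls/2\big)\Big)^{1/2}.$$
Choose $L$ so that the right side is at most $1+1/b_1$. Using Cauchy–Schwarz again, an unmarked stripe has
$$\mathbb E\,e^{G_B(t)/2}\le1+1/b_1.\tag{10}$$
A marked stripe has $\mathbb E e^{G_B(t)/2}\le\Gamma$, where $\Gamma=\mathbb E e^{1+X/2}$ and $X$ is Poisson with mean $n_0\rho s$.

*Storage.* We have $\operatorname{tow}(J-1)<M$, so $J\le\log^*M$. For $j\le J-2$ we also have $\operatorname{tow}(j)<\ln M$. Hence $b_1\cdots b_{J-2}=M^{o(1)}$, and $N\le M^{24+o(1)}=o(C)$.

For large $C$ we have $\sum_j1/m_j\le1/(3h)+1/M\le1/h$, so an array has rate at least $p(1-1/h)$. By (8),
$$n\le k\Big(\frac{r_0C}{p(1-1/h)}+N\Big)\le rkC$$
for large $C$.

*Exponential moments.* Let $d(B)$ be the number of marked stripes in $B$. We claim that every level-$j$ block satisfies
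$$\mathbb E\exp\big(4^{-j}S_B(t)\big)\le3\,\Gamma^{d(B)},\qquad 1\le j\le J,\tag{11}$$
$$\mathbb E\exp\big(4^{-j}G_B(t)/2\big)\le\Gamma^{d(B)}(1+1/b_{j+1}),\qquad 0\le j<J.\tag{12}$$
For $j=0$, (12) follows from (10) and the definition of $\Gamma$. Suppose that (12) holds at level $j-1$. We use independence across children, and Cauchy–Schwarz for the two frames in (7). This gives
$$\mathbb E\,e^{4^{-j}S_B(t)}\le\prod_{B'}\sup_{t'}\mathbb E\,e^{2\cdot4^{-j}G_{B'}(t')}\le\Gamma^{d(B)}(1+1/b_j)^{b_j},$$
which proves (11). If $j<J$, then $4^{-j}m_j\ge h\operatorname{tow}(j)$, and so
$$\mathbb E\,e^{4^{-j}G_B(t)/2}\le1+e^{-4^{-j}m_j/2}\,\mathbb E\,e^{4^{-j}S_B(t)}\le1+3\Gamma^{d(B)}\operatorname{tow}(j+1)^{-h/2}.$$
With (9), this proves (12) and completes the induction.

*The tagged request.* Let it arrive in frame $t$. Consider one of its packet requests, and mark the home stripe. Let $B$ be the level-$j$ block containing that stripe. If the packet request is unfinished at the end of frame $t+L+j$, then Lemma 2(ii) gives $S_B(t+L+j)\ge m_j$. By (11), Markov's inequality and a union bound over the $k$ packets,
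$$\Pr\big(T>(L+j+1)s\big)\le3k\Gamma e^{-4^{-j}m_j}\le\begin{cases}3k\Gamma/\operatorname{tow}(j),&1\le j<J,\\ \exp(-C^{1/30}),&j=J.\end{cases}\tag{13}$$
The second case holds for large $C$, because $4^{-J}M=C^{1/25-o(1)}$.

Finally, take $j=\min\{J,\log^*(3k\Gamma/\delta)\}$. The right side of (13) is then at most $\delta$, and $j\le\log^*(1/\delta)+\log^*(3k\Gamma)+1$. This proves both parts. ∎

## Appendix B – Proof of Theorem 2

We show that, with probability bounded away from zero, a request must wait for a slow read. The total service capacity then limits how many slow reads it can have in progress.

Fix $\epsilon>0$ with $F(s+\epsilon)<1/r$. Consider the tagged request for a horizon $\tau$, and let $\sigma_i$ be the length of its first read at SU $i$. We draw these lengths in advance for all $i$. Put $Q=\{i:\sigma_i\le s+\epsilon\}$, and call the first reads outside $Q$ *slow*. Let $\mathcal E$ be the event that $Q$ does not recover the tagged content.

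*Fast reads are not enough.* By counting the possible values of the stored packets, $Q$ recovers at most $|Q|/k$ contents. The expectation of this number is at most $rF(s+\epsilon)\,C$. The set $Q$ is independent of the tagged content, so
$$\Pr(\mathcal E)\ge f_0:=\frac{\lambda_{\min}}{\lambda_{\max}}\big(1-rF(s+\epsilon)\big)>0.\tag{14}$$

*A reference run.* Let $\mathcal G$ be the $\sigma$-field generated by $Q$ and all the randomness other than the lengths of the slow reads. Given $\mathcal G$, these lengths are i.i.d. with law $F$ conditioned to exceed $s+\epsilon$.

Consider the run in which no slow read ever completes. Let $g_i(y)$ be the service that the slow read at SU $i$ receives in this run by the time the request has age $y$. Then $g_i$ is $\mathcal G$-measurable, nondecreasing and $1$-Lipschitz, with $g_i(0)=0$.

The real run agrees with the reference run until a slow read completes. So the conditional probability, given $\mathcal G$, that none completes by age $y$ is
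$$\pi(y)=\prod_{i\notin Q}\frac{\bar F\big(\max\{g_i(y),\,s+\epsilon\}\big)}{\bar F(s+\epsilon)}.\tag{15}$$
Put $f(y)=\mathbb E[\mathbf 1_{\mathcal E}\pi(y)]$. On $\mathcal E$, the request cannot depart before a slow read completes. Its delay therefore exceeds $y$ with probability at least $f(y)$. Also $f(0)\ge f_0$.

*The capacity constraint.* Let $U(y)=\#\{i\notin Q:g_i(y)>\epsilon\}$. If no slow read has completed by age $y$, the request has received service at least $\epsilon U(y)$. All requests arriving in $[0,\tau]$ together receive at most $n(\tau+y)$ service by age $y$. Hence, for $\tau\ge y$,
$$\mathbb E[\mathbf 1_{\mathcal E}\pi(y)U(y)]\le\frac{n(\tau+y)}{\epsilon\Lambda\tau}\le K:=\frac{2rk}{\epsilon\lambda_{\min}}.\tag{16}$$

*The recursion.* If $g_i(y)\le\epsilon$, then $g_i(y+s)\le s+\epsilon$, and the factor of $i$ in $\pi(y+s)$ equals one. Every other factor is at least $\bar F(y+s)$. Since $\pi(y)\le1$,
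$$\pi(y+s)\ge\pi(y)\,\bar F(y+s)^{U(y)}.$$
Apply Jensen's inequality under the probability measure with density $\mathbf 1_{\mathcal E}\pi(y)/f(y)$, and use (16). We obtain
$$f(y+s)\ge f(y)\,\bar F(y+s)^{K/f(y)}.$$
Write $z_j=1/f(js)$ and $\psi_j=-\ln\bar F((j+1)s)$. For $\tau\ge js$, this becomes
$$z_{j+1}\le z_je^{K\psi_jz_j}\le\exp\big((1+K\psi_j)z_j\big).\tag{17}$$

By the tail assumption, $\psi_j\le e^{(j+1)s}+O(1)$. So we can fix $j_0$ such that $1/f_0\le\operatorname{tow}(j_0)^{1/2}$ and $2+2K\psi_j\le\operatorname{tow}(j+j_0)^{1/2}$ for all $j\ge0$. Induction in (17) gives $z_j\le\operatorname{tow}(j+j_0)^{1/2}$. Letting $\tau\to\infty$, we conclude that
$$\Pr(T>js)\ge1/\operatorname{tow}(j+j_0)\qquad\text{for all }j\ge0.$$
Take $j=\log^*(1/\delta)-j_0-1$. If $j\ge0$, the right side exceeds $\delta$, so $D(\delta)\ge js$. If $j<0$, this inequality is trivial. The theorem follows with $a=(j_0+1)s$. ∎

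## Appendix C – Proof of Theorem 3

We may assume $\gamma\le1$. We use two standard inequalities for independent centered variables $X_1,\dots,X_y$:

- $\mathbb E|\sum X_i|^{1+\gamma}\le2\sum\mathbb E|X_i|^{1+\gamma}$ (von Bahr and Esseen [14]);
- $\|\sum X_i\|_\nu\le c_\nu\sqrt y\,\max_i\|X_i\|_\nu$ for $\nu\ge2$ (Marcinkiewicz and Zygmund).

Implied constants below do not depend on $C$, on the interval length $w$, or on the tagged arrival time.

By (13), delays up to $(L+J+1)s$ contribute $O(1)$ to $\mathbb E T^\beta$. Let $Y$ be the number of frames that a tagged packet request spends on the list. When $Y\ge1$, its delay is at most $(L+J+2)sY$. It therefore suffices to bound the tail of $Y$.

Write $G(t)$ for the overflow of the array, with the tagged stripe marked. By Lemma 2, at most $G(t)$ packet requests join the list at the end of frame $t$. Moreover, a nonempty list loses its head in every frame with $G(t)=0$.

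Suppose that $Y>y\ge1$, and let $t_0$ be the tagged request's first frame on the list. Then the list is nonempty at the start of the frames $u,\dots,t_0+y$, where we take $u\le t_0$ minimal. Put $w=t_0+y-u\ge y$. During the frames $u-1,\dots,u+w-1$, the list has at most $\sum G(t)$ arrivals and at least $w-\sum G(t)$ departures, with both sums over these frames. Thus
$$\Pr(Y>y)\le\sum_{w\ge y}\Pr\Big(\sum_{t\in I_w}G(t)>w/2\Big),\tag{18}$$
where $I_w$ is the deterministic interval of $w+1$ frames ending at $t_0+y-1$.

We claim that for every $\kappa\ge2$ there is a $\zeta$ such that, for large $C$, every $w\ge1$ and every interval $I$ of $w+1$ frames,
$$\Pr\Big(\sum_{t\in I}G(t)>w/2\Big)\le C^\zeta w^{-\kappa}.\tag{19}$$
For $w\le C$ this holds with any $\zeta\ge\kappa$. So let $w>C$, and put $\ell=\lceil w^{1-\gamma/4}\rceil$.

Define $V'_v(t)$ as in (5), but with the maximum restricted to $t-u<\ell$. On $I$, the variable $G$ depends on the $V_v$ only through an interval $I'$ of at most $2w$ frames. Call $v$ *stalled* if $V_v\ne V'_v$ somewhere on $I'$.

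*Few SUs are stalled.* Since $V'_v\ge0$, a stalled SU has a positive bracket in (5) for some $t\in I'$ and some $u\le t-\ell$. Let
$$Z_\omega=\sigma_{v,\omega}+\sum_{i:\lfloor(i+1)/W\rfloor=\omega}R_v(i).$$
These variables are independent. They are dominated by i.i.d. variables with a finite moment of order $1+\gamma$ and mean $1+\rho Ws<Ws$. Fix $\eta>0$ with $Ws/(1+2\eta)>1+\rho Ws$.

Place a grid with spacing $\lceil\eta\ell/W\rceil$ on the windows. Take the windows that meet the frames $u,\dots,t$, and extend this range to the next grid point. For large $C$, the extended range has between $\ell/W$ and $(1+2\eta)(t-u)/W$ windows. The average of $Z_\omega$ over it therefore exceeds $Ws/(1+2\eta)$.

For a fixed right endpoint, the averages of the dominating variables form a reversed martingale. Doob's maximal inequality and the von Bahr–Esseen inequality bound the probability of such an average by $O(\ell^{-\gamma})$. There are $O(w/\ell)$ relevant grid points, so
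$$\Pr(v\text{ is stalled})=O(w\ell^{-1-\gamma})=O(w^{-\gamma/2}).$$
Put $d=\lceil2\kappa/\gamma\rceil$. The array has at most $C$ SUs, and they stall independently. So at least $d$ of them are stalled with probability $O(C^dw^{-\kappa})$.

*The remaining SUs have short memory.* If fewer than $d$ SUs are stalled, some set $\mathcal M$ of at most $d$ stripes contains all of them and the tagged home. For each such set, define $G^{\mathcal M}$ by marking the stripes in $\mathcal M$ and using $V'$ in place of $V$ elsewhere. The recursion (7) is monotone, so $G\le G^{\mathcal M}$ on $I$ for a set $\mathcal M$ that covers the stalled SUs.

Now fix $\mathcal M$. Since $V'\le V$, (11) gives
$$\Pr\big(G^{\mathcal M}(t)\ge x\big)\le3\Gamma^d\exp\big(-4^{-J}\max\{x,M\}\big)\qquad\text{for }x>0.$$
As $4^{-J}=M^{-o(1)}$, every fixed moment of $G^{\mathcal M}(t)$ tends to zero as $C\to\infty$, uniformly in $t$ and $\mathcal M$. In particular, the mean of $\sum_{t\in I}G^{\mathcal M}(t)$ is at most $w/4$ for large $C$.

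The variable $G^{\mathcal M}(t)$ depends only on inputs from a stretch of $\ell+O(J)<2\ell$ frames. Hence these variables are independent within each residue class of $t$ modulo $2\ell$. Apply the Marcinkiewicz–Zygmund inequality to each class and add the bounds. The centered sum over $I$ then has $\nu$-norm $O(\sqrt{w\ell})=O(w^{1-\gamma/8})$.

Taking $\nu=8\kappa/\gamma$, Markov's inequality bounds the probability that the sum exceeds $w/2$ by $O(w^{-\kappa})$. A union bound over the at most $C^d$ sets $\mathcal M$ proves (19).

*Moments of $Y$.* Take $\kappa=2\beta+3$. By (18) and (19), $\Pr(Y>y)=O(C^\zeta y^{-2\beta-2})$ for $y\ge1$. By the proof of (13), $\Pr(Y>0)\le\exp(-C^{1/30})$. The geometric mean of the two bounds gives
$$\Pr(Y>y)=O\big(C^{\zeta/2}\exp(-C^{1/30}/2)\,y^{-\beta-1}\big),\qquad y\ge1.$$
Thus the list contributes $o(1)$ to $\mathbb E T^\beta$ for each of the $k$ packet requests, which proves the theorem. ∎
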